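# An Optimal Approximation Algorithm for the Minimization Variant of Order-Preserving Submatrices, Assuming Unique Games and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MinOPSM problem is to delete rows and columns of a matrix, losing as few entries as possible, so that all remaining rows increase strictly under one ordering of the columns. Hochbaum and Levin [2013] gave a 3-approximation algorithm for it and for its weighted version. We show that there are computable constants $\alpha\in[3/2,\,5/3]$ and $\alpha_w\in(2.007,\,9/4]$ such that, for every fixed $\varepsilon>0$, one polynomial-time algorithm attains ratio $\alpha+\varepsilon$ for MinOPSM and $\alpha_w+\varepsilon$ for weighted MinOPSM. Every ratio below $\alpha_w$ is NP-hard under the Unique Games Conjecture, a proof of which was recently announced. Every ratio below $\alpha$ is NP-hard under the Small-Set Expansion Hypothesis. The constants are defined by an extremal problem, and we have no closed form for them. The algorithm also finds an order-preserving submatrix of constant density whenever one of fixed density above $1/4$ exists. Under the latter hypothesis this is NP-hard at every fixed density below $1/4$. The main tool is a theorem that cuts several posets of bounded width simultaneously into pieces of bounded size.

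## 1. INTRODUCTION

A group of genes that ranks a group of experimental conditions in the same way is a candidate for a common regulatory mechanism. Ben-Dor et al. [2003] modeled such a group by an *order-preserving submatrix* of a real $m\times n$ matrix $A=(a_{ij})$. This is a submatrix whose columns can be permuted so that each of its rows is strictly increasing. They proved that finding one with the most entries, the OPSM problem, is NP-hard.

Hochbaum and Levin [2013] studied the complementary objective, MinOPSM, which counts the deleted entries. In *weighted* MinOPSM each entry has its own nonnegative weight. They gave 3-approximation algorithms for both problems, and we know of no better published ratio. They also observed that their results give no constant factor for OPSM itself.

This article asks how well these problems can be approximated by any efficient algorithm. Our algorithm solves a linear program, keeps the rows whose deletion variables are at most a threshold, and chooses the best columns for those rows. We prove matching hardness results under the Unique Games Conjecture (UGC) of Khot [2002] and the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [2010]. A proof of the UGC has been announced [OpenAI 2026]. Given that proof, our result for the weighted problem needs only P ≠ NP.

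**Table I.** The results. Density is the fraction of the entries that is kept, and $\varepsilon>0$ is any constant.

| Problem | Polynomial time | NP-hard | Assumption for hardness |
|---|---|---|---|
| Weighted MinOPSM | ratio $\alpha_w+\varepsilon$ | ratio $\alpha_w-\varepsilon$ | UGC |
| MinOPSM | ratio $\alpha+\varepsilon$ | ratio $\alpha-\varepsilon$ | SSEH |
| OPSM, finding constant density | optimum density $\ge 1/4+\varepsilon$ | optimum density $\ge 1/4-\varepsilon$ | SSEH |

The last line is a special case of a more general statement. Under SSEH the algorithm is optimal at every density, up to arbitrarily small additive errors in the optimum and in the output. The precise statements are Theorems 4.2 and 5.3.

The principle that a bad case for a rounding procedure yields a hardness proof is due to Raghavendra [2008]. For linear programs it is due to Manokaran et al. [2008] and Kumar et al. [2011], the last being closest to our setting. Those results allow constraints to be placed on arbitrary tuples of variables. In MinOPSM all constraints come from one linear order of the columns, and for a fixed set of rows the problem is polynomially solvable. Our reduction therefore needs a bad case that consists of a true probability distribution on sets of columns. A linear program of polynomial size supplies such distributions only on small sets. The main step is to show that this difference does not affect the ratio.

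*Article Outline.* Section 2 presents the algorithm, defines the constants, and bounds them. Section 3 proves the partition theorem for posets. Section 4 uses it to find the approximation factor. Section 5 proves the matching hardness results, and Section 6 lists what remains open.

## 2. A LOCAL FORMULATION AND A THRESHOLD ALGORITHM

### 2.1. The Algorithm

Costs are measured as fractions of the total weight, and opt denotes the optimal cost. Following Hochbaum and Levin [2013], we try the $m$ column orders obtained by sorting a row. We may thus assume that the rows of an optimal submatrix increase from left to right. Ties within a row are broken by making the later entry smaller, which does not change the sets on which the row increases strictly.

A vector *fails* on a set $X$ of columns if it is not strictly increasing on $X$. Fix an integer $k$. The formulation has a deletion variable $r_i\in[0,1]$ for each row and a retention variable $x_j\in[0,1]$ for each column. For each set $J$ of at most $k$ columns it also has a probability distribution $p_J$ on the subsets of $J$. The constraints are

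$$
(\mathrm{LP}_k)\qquad \Pr_{X\sim p_J}[j\in X]=x_j\ \ (j\in J),\qquad \Pr_{X\sim p_J}[\text{row } i\text{ fails on }X]\le r_i\ \ (1\le i\le m).
$$

For weighted MinOPSM we minimize $\sum_{i,j}w_{ij}\max\{r_i,1-x_j\}$. For MinOPSM we try every number of deleted rows, fix $\sum_i r_i$ to that number, and maximize $\sum_j x_j$.

**Algorithm $\mathcal A_k$.** Solve $(\mathrm{LP}_k)$. For each $t\in\{r_1,\dots,r_m\}$, keep the rows with $r_i\le t$. Among the column sets on which all these rows increase, find one that retains the most weight. Return the best solution found.

The column step is a longest path computation in an acyclic digraph, so $\mathcal A_k$ runs in polynomial time for fixed $k$.

### 2.2. Profiles and the Two Constants

A *profile* $P$ consists of a finite linearly ordered set $C$ of columns, numbers $x_j\in[0,1]$, and numbers $d(j,l)\in[0,1]$ for $j<l$. We require
$$d(j,l)\ge\min\{d(j,j'),d(j',l)\}\qquad\text{for } j<j'<l .$$
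For $t\in[0,1]$, let $P_t$ be the poset on $\{j:x_j>t\}$ in which $j\prec l$ when $j<l$ and $d(j,l)>t$. Its chains, including the empty one, are called *$t$-chains*.

A random set $X\subseteq J$ *realizes* a set $J\subseteq C$ if

- $\Pr[j\in X]=x_j$ for all $j\in J$, and
- for all $j<l$ in $J$, some vector $z\in\mathbb R^J$ with $z_j>z_l$ fails on $X$ with probability at most $d(j,l)$.

Breaking ties as before, we may take $z$ to have distinct entries. The profile is *$k$-realizable* if every set of at most $k$ columns can be realized, and *realizable* if $C$ can. Every random set $X\subseteq C$ defines a realizable profile, in which $d(j,l)$ is the least failure probability of a vector with $z_j>z_l$.

A *weighting* $W$ is a finitely supported distribution of a pair $(r,j)\in[0,1]\times C$. We call $r$ the *level*. The weighting is a *product* if $r$ and $j$ are independent, and *rational* if its probabilities are rational. Define
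$$\operatorname{rnd}(P,W)=\min_{t\in[0,1]}\ \min_{Y\text{ a }t\text{-chain}}\ \Pr_W[\,r>t\text{ or }j\notin Y\,],$$
$$\operatorname{val}(P,W)=\mathbb E_W[1-(1-r)x_j],\qquad \operatorname{val}_w(P,W)=\mathbb E_W\max\{r,1-x_j\}.$$
The quantity val is used only for product weightings. The constants of this article are
$$\alpha=\sup\frac{\operatorname{rnd}(P,W)}{\operatorname{val}(P,W)},\qquad \alpha_w=\sup\frac{\operatorname{rnd}(P,W)}{\operatorname{val}_w(P,W)}.$$
Both suprema range over **realizable** profiles and positive denominators. The first is over product weightings and the second over all weightings. Similarly, let $F(v)$ be the supremum of rnd over realizable profiles and product weightings with $\operatorname{val}\le v$.

A solution of $(\mathrm{LP}_k)$ defines a profile: let $d(j,l)$ be the least $r_i$ with $a_{ij}>a_{il}$, or 1 if there is no such row. The required inequality holds because a row that inverts $(j,l)$ also inverts $(j,j')$ or $(j',l)$. The distributions $p_J$ show that the profile is $k$-realizable. Every row with $r_i\le t$ increases on every $t$-chain. Let $W$ be the law of $(r_i,j)$ for an entry $(i,j)$ drawn according to its weight. Since $(\mathrm{LP}_k)$ is a relaxation, we obtain the following.

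**LEMMA 2.1.** *For every MinOPSM instance there are a $k$-realizable profile and a rational product weighting such that $\operatorname{val}\le\operatorname{opt}$ and $\mathcal A_k$ has cost at most $\operatorname{rnd}$. The same holds for weighted MinOPSM, with $\operatorname{val}_w$ and a rational weighting that need not be a product.*

### 2.3. Antichains

For $t<1$ put
$$u_j=\frac{x_j-t}{1-t},\qquad y_j(t)=\min\Big\{x_j,\ \tfrac53\big(u_j-\tfrac15\big)^+\Big\}.$$

**LEMMA 2.2.** *Let $P$ be $k$-realizable and let $t<1$.*

(a) *If $\sigma>0$ and $k\ge2^{\lceil1/\sigma\rceil}$, then the subposet of $P_t$ on $\{j:x_j>t+\sigma\}$ has width less than $2^{\lceil1/\sigma\rceil}$.*

(b) *If $k\ge9$, then some random $t$-chain contains each column $j$ with probability $y_j(t)$.*

PROOF. Let $S$ be an antichain of $P_t$ realized by $X$. Call a sequence $j_1,\dots,j_h$ of distinct elements of $S$ an *$h$-fan* if, for each $s<h$, the probability that $X$ contains both $j_s$ and some later term is at most $t$. The events "$j_s$ is the last term that lies in $X$" are disjoint. Their probabilities are at least $x_{j_s}-t$ for $s<h$, and $x_{j_h}$ for $s=h$. Hence every fan satisfies
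$$\sum_{s=1}^h u_{j_s}\le1.\tag{1}$$

Suppose $|S|\ge2$, and let $j$ and $l$ be the first and last elements of $S$. Choose $z$ with $z_j>z_l$ that fails with probability at most $t$. Split $S$ into $S'=\{i:z_i<z_j\}$, which contains $l$, and $S''=S\setminus S'$, which contains $j$. The vector $z$ fails if $X$ contains $j$ and meets $S'$. It also fails if $X$ contains $l$ and meets $S''$. So prepending $j$ to a fan in $S'$, or $l$ to a fan in $S''$, gives a fan. By induction on $h$, using the larger part, a realized antichain with more than $2^{h-2}$ elements contains an $h$-fan.

For (a), take $h=\lceil1/\sigma\rceil$. An antichain of size $2^h$ would contain an $h$-fan with every $u_j>\sigma$, contrary to (1).

For (b), the convex hull of the chains of a poset is described by nonnegativity and the antichain inequalities, because incomparability graphs are perfect [Chvátal 1975]. Put $\zeta_j=u_j-1/5$. It suffices to prove $\sum_{j\in S}\zeta_j\le3/5$ for every antichain $S$ with $|S|\ge2$ and all $\zeta_j>0$.

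By (1), an $h$-fan has $\zeta$-sum at most $1-h/5$. There is thus no 5-fan, and $|S|\le8$. Every pair has sum at most $3/5$, and every triple has sum at most $2/5$. Three cases remain.

- If $|S|=4$, averaging over the triples gives the bound $8/15$.
- If $5\le|S|\le7$, then $S$ is covered by a 4-fan and a triple, which gives $1/5+2/5$.
- If $|S|=8$, then neither $S'$ nor $S''$ contains a 4-fan, so both have size four. Every triple in either part extends to a 4-fan. Each part therefore has sum at most $4/15$. ∎

### 2.4. Bounds on the Constants

**THEOREM 2.3.** *Every 9-realizable profile satisfies $\operatorname{rnd}\le\frac94\operatorname{val}_w$, and $\operatorname{rnd}\le\frac53\operatorname{val}$ for product weightings. Hence $\alpha_w\le9/4$ and $\alpha\le5/3$, and $\mathcal A_9$ attains the ratios $9/4$ and $5/3$.*

PROOF. Write $c=1-x_j$ and $s=1-t$. Then
$$1-y_j(t)=\min\Big\{1,\ \max\Big\{c,\ \frac{5c}{3s}-\frac13\Big\}\Big\}.$$
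At $t=4/9$ this is at most $9c/4$. A level $r>4/9$ satisfies $1\le9r/4$. Lemma 2.2(b) now gives the first inequality.

For the second we claim that
$$I(c):=\int_0^{3/5}(1-y_j(t))\,dt\le c.\tag{2}$$

- For $8/25\le c\le1/2$, integration gives $I(c)=c-\frac25+\frac53f(c)$, where $f(c)=c\ln\frac4{1+3c}$. The function $f$ is concave, with $f(0.427)<0.2399$ and $0<f'(0.427)<0.0002$. So $f<6/25$ on this range, and (2) holds.
- On $(0,8/25]$ the ratio $(1-y_j(t))/c$ is nondecreasing in $c$, so (2) follows from the case $c=8/25$. Also $I(0)=0$.
- On $[1/2,3/5]$ we have $I'(c)=\frac53\ln\frac4{5c}<1$.
- For $c\ge3/5$ the claim is trivial.

Let $a(t)=\Pr[r\le t]$, $b(t)=\mathbb E\,y_j(t)$, and $\beta=\mathbb E\,x_j$. Lemma 2.2(b) gives $a(t)b(t)\le1-\operatorname{rnd}$. Since $(\beta-b(t))(1-a(t))\ge0$, it follows that $\beta a(t)\le\beta-b(t)+1-\operatorname{rnd}$. We use this for $t\le3/5$, and $a(t)\le1$ elsewhere. By (2),
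$$1-\operatorname{val}=\beta\int_0^1a(t)\,dt\le\beta-\Big(\beta-\frac25\Big)+\frac35(1-\operatorname{rnd})=1-\frac35\operatorname{rnd}.\qquad∎$$

The first example below adapts the gap construction of Aharoni et al. [1996] for vertex cover in 3-partite hypergraphs.

**PROPOSITION 2.4.** *$\alpha\ge3/2$ and $\alpha_w\ge4819/2400>2.007$.*

PROOF. Let $M$ be a multiple of 3, and let $c$ range over $1/M,2/M,\dots,2/3$. List columns $f_c$ by increasing $c$, then columns $g_c$ by decreasing $c$, and then one final column. For $\theta$ uniform in $[0,1]$, let $X$ contain $f_c$ if $\theta<1-c$, contain $g_c$ if $\theta>c$, and always contain the final column.

Consider the interval of columns from $f_c$ to $g_{c'}$. The vector that places its $f$-columns above its $g$-columns, and is otherwise increasing, fails only when $c'<\theta<1-c$. Thus $d(f_c,g_{c'})\le(1-c-c')^+$. Together with the condition $x_j>t$, this shows that a $t$-chain has at most $(1-t)M$ of the $f$- and $g$-columns.

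Form a product weighting in which each $f_c$, each $g_c$, and each level $c$ has probability $\eta/M$. The remaining mass goes to the final column and to level 0. At most $tM$ positive levels are at most $t$, so at least $M$ of these $2M$ objects are always deleted. Hence $\operatorname{rnd}\ge\eta-\eta^2/4$, whereas $\operatorname{val}\le\eta(2/3+1/M)$. Letting $\eta\to0$ and $M\to\infty$ gives $\alpha\ge3/2$.

For $\alpha_w$, the columns are the 80 edges of the 5-dimensional cube, ordered by direction. With probability $29/61$, let $X$ be all edges. For each of the 32 vertices, with probability $1/61$ let $X$ be its star of five edges. Then $x_j=31/61$.

Given $j<l$, we define a set $Z$ that contains $j$ and not $l$.

- If $j$ and $l$ are parallel, $Z$ consists of $j$ and all edges of later directions.
- Otherwise $l$ lies in one of the two facets perpendicular to $j$. Then $Z$ consists of $j$ and those edges of the opposite facet whose directions are later than that of $j$.

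Take the vector that increases on $Z$ and on its complement, and places $Z$ above the complement. It can fail on a star only in the second case, at the endpoint of $j$ in the facet of $l$. So $d(j,l)\le30/61$. Put uniform weight on the columns, all at level $30/61$. Then $\operatorname{val}_w=30/61$ and $\operatorname{rnd}\ge79/80$. ∎

**PROPOSITION 2.5.** *$F(v)<1$ if and only if $v<3/4$.*

PROOF. A single column with $x_j=1/2$, at level $1/2$, has $\operatorname{val}=3/4$ and $\operatorname{rnd}=1$.

Now let $\operatorname{val}\le v<3/4$, and define $\sigma>0$ by $2\sqrt{1-v}=1+2\sigma$. The inequality of arithmetic and geometric means gives $\mathbb E(1-r)+\mathbb E\,x_j\ge1+2\sigma$. Hence
$$\int_0^1\big(\Pr[r\le t]+\Pr[x_j>t+\sigma]\big)\,dt\ge1+\sigma .$$
For some $t$, both probabilities are therefore at least $\sigma$. Lemma 2.2(a) and Dilworth's theorem give $1-\operatorname{rnd}\ge\sigma^22^{-\lceil1/\sigma\rceil}$. ∎

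## 3. PARTITIONING SEVERAL POSETS SIMULTANEOUSLY

A single poset of bounded width can be cut into small pieces without increasing the sum of the longest chain lengths: group its elements by height. We need one partition that nearly does this for several posets at once. Superimposing their partitions by height may create large components, so the antichains have to be rebuilt.

### 3.1. Balanced Partitions

Let $E$ be a finite linearly ordered set. A *batch* is a pair $(I,O)$ of disjoint nonempty subsets of $E$ with $|I|=|O|$. Its *size* is $|I|$, and its *span* is the smallest interval containing $I\cup O$. A set is *balanced* for the batch if it contains equally many elements of $I$ and $O$.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov [1980]: vectors of norm at most $N$ in $\mathbb R^p$ that sum to zero can be ordered so that every partial sum has norm at most $pN$. Its use to bound minimal zero-sum families is familiar from integer programming [Eisenbrand et al. 2018]. We combine it with the shifting technique of Baker [1994], applied recursively in the spirit of Dvořák and Sereni [2020].

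**LEMMA 3.1.** *Fix an integer $p\ge1$. Let $N_0=1$ and $N_D=N_{D-1}(2pN_{D-1}+1)^p$. Suppose that each element of $E$ lies in the spans of at most $D$ batches of a given family. After discarding batches that form at most a $D/p$ fraction of the total size, one can partition $E$ into sets of at most $N_D$ elements, each balanced for every remaining batch.*

PROOF. We use induction on $D$. If there are no batches, take singletons.

Let $z_1$ be the first element that lies in a span. Given $z_a$, choose among the batches whose spans contain $z_a$ a batch $B_a$ whose span ends last. Let $z_{a+1}$ be the first element beyond that span that lies in some span, and stop if there is none. Every span contains at most one $z_a$. Moreover, the spans of the $B_a$ cover the union of all spans.

For some residue class modulo $p$, the batches whose spans contain a $z_a$ with $a$ in that class form at most a $1/p$ fraction of the total size. Discard them, and cut $E$ immediately before these $z_a$. Each surviving span lies in one segment, and each segment contains at most $p$ surviving batches $B_a$.

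Fix a segment. Each of its elements lies in at most $D-1$ spans of surviving batches other than the $B_a$. Apply induction to those batches. Assign to each resulting set its vector of imbalances for the surviving $B_a$ of the segment. These are vectors in $\mathbb Z^p$ of maximum norm at most $N_{D-1}$, and they sum to zero.

Partition the vectors into minimal nonempty zero-sum families. In a Steinitz ordering of such a family, the nonempty partial sums are distinct by minimality. So the family has at most $(2pN_{D-1}+1)^p$ members. Merge the sets of each family. ∎

### 3.2. The Partition Theorem

**THEOREM 3.2.** *Given integers $K,b$ and a rational $\eta>0$, one can compute an integer $k$ with the following property. Let $E$ be a finite linearly ordered set. For $s=1,\dots,K$, let $Q_s$ be a poset of width at most $b$ on a set $E_s\subseteq E$, whose order is contained in that of $E$. Let $h_s(B)$ be the size of a longest chain of $Q_s$ inside $B$, and put $\Delta=\sum_s(|E_s|-h_s(E))$. Then $E$ has a partition into pieces of at most $k$ elements such that*
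$$\sum_{\text{pieces }B}h_s(B)\le h_s(E)+\eta\Delta\qquad\text{for every }s.$$

PROOF. *Queues.* Fix $s$. By Dilworth's theorem, color $E_s$ with $b$ colors so that each color class is a chain. Also partition $E_s$ by height into $h_s(E)$ antichains. The *type* of such an antichain is the sequence of its colors, read in the linear order.

List the antichains of one type by increasing height, and write the $i$th as $e_i^1<e_i^2<\dots<e_i^\ell$. Since $e_1^a,e_2^a,\dots$ have one color and increasing heights, $e_1^a\prec e_2^a\prec\cdots$.

For each $a<\ell$, form a *queue* with *arrivals* $e_i^a$ and *departures* $e_i^{a+1}$. Over all $s$ there are at most $q=Kb(b+1)^b$ queues. The queues of $Q_s$ have $|E_s|-h_s(E)$ arrivals, so there are $\Delta$ arrivals in all.

Call a pair $(e_i^a,e_{i'}^{a+1})$ *admissible* if $i'\le i$ and $e_i^a<e_{i'}^{a+1}$. Suppose that a matching of admissible pairs is chosen in each queue. The matchings of $Q_s$ partition $E_s$ into paths, some of them single vertices.

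Every such path is an antichain. Indeed, let $e_i^a$ and $e_{i'}^{a'}$ lie on one path, with $a<a'$. Then $i'\le i$ and $e_i^a<e_{i'}^{a'}$. If they were comparable, we would have $e_{i'}^a\preceq e_i^a\prec e_{i'}^{a'}$, although $e_{i'}^a$ and $e_{i'}^{a'}$ have equal height.

If $\lambda$ arrivals of $Q_s$ are unmatched, there are $h_s(E)+\lambda$ paths. If every matched pair lies inside a piece, these paths show that $\sum_Bh_s(B)\le h_s(E)+\lambda$. It therefore suffices to find small pieces within which all but $\eta\Delta$ arrivals can be matched.

*Batches.* Consider a queue with arrivals $u_1<u_2<\cdots$ and departures $v_1<v_2<\cdots$, where $u_i<v_i$. Divide the indices greedily into consecutive *runs*: the run that starts at $i$ consists of all $i'\ge i$ with $u_{i'}<v_i$. Within a run, every arrival precedes every departure.

Among three consecutive runs, the first arrival of the third follows the first departure of the second. Hence it follows all departures of the first. Each element of $E$ thus lies in the intervals spanned by at most two runs of the queue.

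Put $p=\lceil4/\eta\rceil$, and consider a run of length $g$.

- If $g<p^2$, make each $(\{u_i\},\{v_i\})$ a batch.
- Otherwise, divide its first $p\lfloor g/p\rfloor$ indices into $p$ consecutive groups of equal size. For each $a<p$, form a batch from the arrivals of group $a+1$ and the departures of group $a$. At most $g/p+p\le2g/p$ arrivals are left out.

Every arrival–departure pair within a batch is admissible. At most $\eta\Delta/2$ arrivals belong to no batch. Each element lies in at most $D=2qp^2$ spans.

*Pieces.* Apply Lemma 3.1 with parameter $\lceil2D/\eta\rceil$. This discards at most $\eta\Delta/2$ further arrivals, and gives pieces whose size is bounded in terms of $K$, $b$, and $\eta$. Each piece is balanced for each remaining batch. So the arrivals of these batches can be matched to their departures inside the pieces. ∎

## 4. THE APPROXIMATION FACTOR

We now show that locally realizable profiles are essentially no worse for rounding than realizable ones. The errors must be proportional to the cost, because opt may be arbitrarily small.

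**LEMMA 4.1.** *Given a rational $\varepsilon\in(0,1)$, one can compute $k$ and $N$ with the following property. Let $P$ be $k$-realizable and let $W$ be a rational weighting. Put $R=\operatorname{rnd}(P,W)$ and $V=\operatorname{val}_w(P,W)$. Then there are a realizable profile $P'$ and a weighting $W'$, with at most $N$ columns and $N$ levels, such that*
$$\operatorname{rnd}(P',W')\ge R-\varepsilon V,\qquad \operatorname{val}_w(P',W')\le V+\varepsilon(V+R).$$
*If $W$ is a product, the same holds with $\operatorname{val}$ in place of $\operatorname{val}_w$ throughout and with $W'$ a product.*

PROOF. We prove both statements together. The integrands of val and $\operatorname{val}_w$ are both at least $\max\{r,1-x_j\}$. Both are nondecreasing and 1-Lipschitz in $r$.

*Discretizing the levels.* Choose $\delta\le\varepsilon/2$ with $1/\delta$ an integer. Let $\sigma=\delta^2$ and $G=\{\delta+\sigma,\delta+2\sigma,\dots,1-\sigma\}$. Replace $r$ by a new level $r'$ as follows.

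- If $r>\delta$, let $r'=\min\{1,\ \sigma\lceil r/\sigma\rceil+\sigma\}$.
- If $r\le\delta$, toss an independent coin. Let $r'=\delta+\sigma$ with probability $R$, and $r'=0$ otherwise.

This preserves products. Since $\Pr[r>\delta]\le V/\delta$, the value increases by at most $2\sigma V/\delta+2\delta R\le\varepsilon(V+R)$. The new levels lie in $\{0\}\cup G\cup\{1\}$, and
$$\Pr[r'>0]\ge R,\qquad r'\le t\ \text{ implies }\ r\le t-\sigma\quad(t\in G).\tag{3}$$

*The posets.* Represent the law of $(r',j)$ by the uniform distribution on a finite set $E$ of *units*. A unit $e$ has a level $r'(e)$ and a column $j(e)$. It is *active at $t$* if $r'(e)\le t$, and we put $a_t=1$.

For the product statement, let the units represent only the law of $j$. In that case all units are active at every $t$, and $a_t=\Pr[r'\le t]$.

Order the units by column, breaking ties arbitrarily. For $t\in G$, let $E_t$ consist of the active units with $x_{j(e)}>t$. Define a poset $Q_t$ on $E_t$ by letting $e\prec e'$ if $e<e'$ and either $j(e)=j(e')$ or $d(j(e),j(e'))>t-\sigma$. If $k\ge2^{1/\sigma}$, Lemma 2.2(a) bounds its width by $2^{1/\sigma}$. The columns of a chain of $Q_t$ form a $(t-\sigma)$-chain of $P$, so (3) gives
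$$a_t\,h_t(E)/|E|\le1-R.\tag{4}$$

Realizability of pairs implies $d(j,l)\ge x_j+x_l-1$. Since $t-\sigma\le1-2\sigma$, the units of $E_t$ with $x_{j(e)}>1-\sigma$ form a chain. By Markov's inequality, $|E_t|-h_t(E)\le V|E|/\sigma$. Summing over $G$ gives $\Delta\le V|E|/\sigma^2$.

Apply Theorem 3.2 with $\eta=\varepsilon\sigma^2$, and take $k$ at least as large as its bound on the piece size. We obtain
$$\sum_Bh_t(B)\le h_t(E)+\varepsilon V|E|\qquad(t\in G).\tag{5}$$

*The new profile.* The columns of $P'$ are the units, listed piece after piece, with the old order inside each piece. Put $x'_e=x_{j(e)}$. Put $d'(e,e')=d(j(e),j(e'))$ if $e$ and $e'$ lie in one piece and have different columns. Put $d'(e,e')=1$ otherwise.

This profile is realizable. Each piece involves at most $k$ original columns, so we can realize those columns independently for each piece and select all units of the selected columns. A witnessing vector extends to the piece by increasing slightly along the units of each column. It extends to the other pieces by increasing values, smaller before the piece and larger after it.

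Let $W'$ be the law of $(r'(e),e)$. For the product statement, let it be the product of the law of $r'$ and the uniform law on $E$. Its value satisfies the bound proved in the first step.

To bound $\operatorname{rnd}(P',W')$ it suffices to consider $t\in\{0\}\cup G\cup\{1\}$. Rounding $t$ down to this set preserves the kept levels, and chains remain chains. At $t=0$ the cost is at least $R$ by (3). At $t=1$ it is 1. At $t\in G$, a $t$-chain has at most $h_t(B)$ active units in a piece $B$. By (4) and (5), the kept weight is at most $1-R+\varepsilon V$.

*Bounding the size.* Since $d'=1$ between pieces, a best $t$-chain is found separately in each piece. Associate with each piece its conditional value and its best conditional kept weight at each $t\in\{0\}\cup G$. Both the value and rnd are determined by the weighted average of these vectors. By Carathéodory's theorem, we can reweight the pieces so that the average is unchanged and at most $|G|+3$ pieces are used. This preserves products. Delete the other pieces and take $N=k(|G|+3)$. ∎

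**THEOREM 4.2.** *For every $\varepsilon>0$ there is a $k$ such that*

(a) *$\mathcal A_k$ has ratio at most $\alpha_w+\varepsilon$ for weighted MinOPSM;*

(b) *$\mathcal A_k$ has ratio at most $\alpha+\varepsilon$ for MinOPSM;*

(c) *on every unweighted instance, $\mathcal A_k$ has cost at most $F(\operatorname{opt}+\varepsilon)+\varepsilon$.*

*Moreover, $\alpha$ and $\alpha_w$ can be computed to any prescribed precision.*

PROOF. Apply Lemma 4.1 to the profile of Lemma 2.1. In the unweighted case, the definition of $\alpha$ gives
$$R-\varepsilon V\le\alpha\,\big(V+\varepsilon(V+R)\big).\tag{6}$$
If the new value is zero, (6) follows from Theorem 2.3. Since $\alpha\le5/3$, we get $R\le(\alpha+O(\varepsilon))V$, with an absolute constant in the $O$-term. The weighted case is the same. Lemma 4.1 also gives $R\le F(V+2\varepsilon)+\varepsilon$. Rescaling $\varepsilon$ proves (a)–(c).

Let $\alpha^{(N)}$ be the supremum that defines $\alpha$, restricted to at most $N$ columns and $N$ levels. Lemma 4.1 applies to every realizable profile and gives (6) with $\alpha^{(N)}$ in place of $\alpha$. Rational weightings suffice in the supremum, by continuity. Hence $\alpha^{(N)}\le\alpha\le\alpha^{(N)}+O(\varepsilon)$. The number $\alpha^{(N)}$ is defined by an explicit first-order formula over the reals, so Tarski's decision procedure computes it to any precision. The same argument applies to $\alpha_w$. ∎

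## 5. MATCHING HARDNESS RESULTS

### 5.1. An Intermediate Problem

We use the following three statements from the literature.

**(H1)** The UGC is equivalent to the following [Khot and Regev 2008]. For every $\xi>0$ there is an $L$ for which this problem is NP-hard. The input is a bipartite graph with sides $\mathsf A$ and $\mathsf B$, regular on $\mathsf A$, with a bijection $\phi$ of $[L]$ on each edge. A labeling $\lambda$ satisfies an edge $(a,b)$ if $\lambda(b)=\phi(\lambda(a))$. In the Yes case, some labeling satisfies all edges at a $1-\xi$ fraction of the vertices of $\mathsf A$. In the No case, every labeling satisfies at most a $\xi$ fraction of the edges.

**(H2)** Under SSEH, for every $\xi>0$ it is NP-hard to distinguish the following hypergraphs [Manurangsi 2017, Lemma 4]. In the Yes case, there is a bisection of the vertices each side of which contains at least a $1/2-\xi$ fraction of the hyperedges. In the No case, every set of at most half the vertices contains at most a $\xi$ fraction of the hyperedges.

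**(H3)** For every finite set $\Omega$, integer $D\ge2$, and $\gamma>0$, there are $\tau>0$ and $h$ with the following property [Mossel et al. 2010, Theorem 4.9]. Let $g:\Omega^L\to[0,1]$ have mean at least $\gamma$ and all degree-$h$ influences at most $\tau$. Choose $y\in\Omega^L$ uniformly, and declare each coordinate free independently with probability $1/D$. With probability at least $1-\gamma$, the function $g$ is positive at some point that agrees with $y$ outside the free coordinates.

We also use two standard facts: degree-$h$ influences are convex in the function, and they sum to at most $h$ for a $[0,1]$-valued function.

A *system* over $\Omega$ consists of finite sets $\mathcal U,\mathcal V$ and a set $N_\pi(v)\subseteq\mathcal U$ for each $v\in\mathcal V$ and each permutation $\pi$ of $\Omega$. A *$\delta$-labeling* is a partial map $\ell:\mathcal U\sqcup\mathcal V\to\Omega$ such that

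- $\ell(u)=\pi(\ell(v))$ whenever $u\in N_\pi(v)$ and both are labeled, and
- each label is taken by at least a $(1-\delta)/|\Omega|$ fraction of $\mathcal U$, and likewise of $\mathcal V$.

A set $S\subseteq\mathcal U$ *surrounds* $v$ if it meets $N_\pi(v)$ for every $\pi$.

Part (a) below uses the idea of permuting the coordinates of tuples, from Raghavendra and Steurer [2010]. Part (b) uses the subcube test of Bansal and Khot [2009], as extended by Svensson [2013].

**LEMMA 5.1.** *Fix $\Omega$ and $\delta>0$.*

(a) *Under SSEH it is NP-hard to distinguish the following systems.*

- *Yes: there is a $\delta$-labeling.*
- *No: every $S$ with $|S|\ge\delta|\mathcal U|$ surrounds all but a $\delta$ fraction of $\mathcal V$.*

(b) *Consider systems given with distributions $\mu_{v,\pi}$ on $N_\pi(v)$ and with a partition of $\mathcal V$ into clusters $\Gamma$, such that $\mu_\Gamma=\mathbb E_{v\in\Gamma}\,\mu_{v,\pi}$ does not depend on $\pi$. Under the UGC it is NP-hard to distinguish the following.*

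- *Yes: there is a $\delta$-labeling defined on all of $\mathcal U$.*
- *No: for every $S$, at most a $\delta$ fraction of the elements of $\mathcal V$ lie in a cluster with $\mu_\Gamma(S)\ge\delta$ and are not surrounded by $S$.*

PROOF. (a) Let $H$ be the set of hyperedges in (H2). Write $e\sim e'$ if $e$ and $e'$ intersect, and extend $\sim$ coordinatewise to tuples. Put $\mathcal U=\mathcal V=(H^M)^\Omega$. Let $u\in N_\pi(v)$ if $u_{\pi(\omega)}\sim v_\omega$ for all $\omega\in\Omega$. Write $s=M|\Omega|$.

In the Yes case, give a hyperedge the bit 0 or 1 if it lies in the corresponding side. Intersecting hyperedges that have bits have the same bit. If all hyperedges of a tuple have bits, the tuple assigns an $M$-bit integer to each $\omega$. If these integers are distinct, label the tuple by the $\omega$ with the largest one. This labeling satisfies the first condition, and by symmetry all labels are equally frequent. The unlabeled fraction is at most $2s\xi+|\Omega|^2(1/2+\xi)^M$. It is below $\delta$ if we take $M$ large and then $\xi$ small.

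In the No case, a subset of $H$ of density above $\xi$ covers more than half the vertices. So between any two such subsets there is a related pair. By induction on $i$, the same holds for any two subsets of $H^i$ of density above $i\xi$. Indeed, in each of them more than a $\xi$ fraction of the first coordinates have fibers of density above $(i-1)\xi$. Choose two such coordinates that are related, and apply induction to their fibers.

Take $\xi<\delta/(s\,|\Omega|!)$. If $S$ has density at least $\delta$, then for each $\pi$ at most an $s\xi$ fraction of the $v$ have $N_\pi(v)\cap S=\emptyset$. A union bound over $\pi$ proves (a).

(b) Start from (H1). Let $\mathcal U=\mathsf B\times\Omega^L$ and $\mathcal V=\mathsf A\times\Omega^L\times[D]^L$, with one cluster for each $a\in\mathsf A$. In $v=(a,y,z)$, coordinate $i$ is *free* if $z_i=1$.

To sample from $\mu_{v,\pi}$, choose a random edge $(a,b)$, with bijection $\phi$. Output $(b,y')$, where $y'_{\phi(i)}$ is uniform if $i$ is free and equals $\pi(y_i)$ otherwise. Let $N_\pi(v)$ be the support of this distribution. Averaging over a cluster makes $y'$ uniform, so $\mu_\Gamma$ does not depend on $\pi$.

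In the Yes case, put $\ell(b,y')=y'_{\lambda(b)}$. Put $\ell(a,y,z)=y_{\lambda(a)}$ if all edges at $a$ are satisfied and $\lambda(a)$ is not free. This is a $\delta$-labeling when $\xi+1/D\le\delta$.

In the No case, let $f_b$ be the indicator of $S$ on $\{b\}\times\Omega^L$. Let $g_a(y)$ be the average of $f_b(y\circ\phi^{-1})$ over the edges at $a$. The mean of $g_a$ is $\mu_\Gamma(S)$ for the cluster $\Gamma$ of $a$. Apply (H3) with $\gamma=\delta/(2|\Omega|!)$, and take a union bound over $\pi$. If this mean is at least $\delta$ and no degree-$h$ influence of $g_a$ exceeds $\tau$, then all but a $\delta/2$ fraction of the cluster is surrounded.

It remains to show that at most a $\delta/2$ fraction of the $a$ have a coordinate $i$ of influence above $\tau$. Suppose otherwise, and label each such $a$ by that $i$. By convexity, for at least a $\tau/2$ fraction of its edges, $\phi(i)$ has influence at least $\tau/2$ in $f_b$. Each $b$ has at most $2h/\tau$ coordinates of such influence. Label $b$ by a random one of them, if there is any. The expected fraction of satisfied edges is at least $\delta\tau^2/(8h)$, which is a contradiction for small $\xi$. ∎

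### 5.2. From a Profile to a Matrix

**LEMMA 5.2.** *Fix a realizable profile $P$, a weighting $W$, and $\varepsilon>0$.*

(a) *If $W$ is a product, then for suitable $\Omega$ and $\delta$ there is a polynomial reduction from the problem of Lemma 5.1(a) to MinOPSM. It gives $\operatorname{opt}\le\operatorname{val}(P,W)+\varepsilon$ in the Yes case and $\operatorname{opt}\ge\operatorname{rnd}(P,W)-\varepsilon$ in the No case.*

(b) *For arbitrary $W$, the same holds for Lemma 5.1(b), weighted MinOPSM, and $\operatorname{val}_w$.*

PROOF. *Rational data.* Let $X$ realize $P$. Replace its law by a rational law within total variation distance $\xi$, and update the $x_j$. Replace $d$ by $\min\{1,d+\xi\}$. Raise each level by an amount between $\xi$ and $2\xi$ to a rational number, capped at 1.

For $t<\xi$ no level is now kept. For $\xi\le t<1$, a new solution at threshold $t$ is contained in an old solution at threshold $t-\xi$. So rnd does not decrease, and the value changes by at most $3\xi$. We can also make the probabilities of $W$ rational, with arbitrarily small effect. We may therefore assume that $X=X(\omega)$ for a uniform $\omega\in[q]$, and that all levels are multiples of $1/q$.

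*Roles.* We use three kinds of *roles*. Each role $\kappa$ has a set $Z_\kappa\subseteq[q]$, and its *risk* is $|Z_\kappa|/q$.

- The *neutral* role has $Z_\kappa=\emptyset$.
- The *removal of $j$* has $Z_\kappa=\{\omega:j\in X(\omega)\}$. Its risk is $x_j$.
- The *inversion of $j<l$* comes with a witnessing vector $z$ with $z_j>z_l$. Here $Z_\kappa$ is the set of $\omega$ for which $z$ fails on $X(\omega)$. Its risk is at most $d(j,l)$.

Index the roles by $\mathbb Z_K$, and put $\Omega=[q]\times\mathbb Z_K$. We regard $X$ as a function on $\Omega$ through the first coordinate. Let $I_r=\{(\omega,s):\omega\le rq\}$. For each role, choose a permutation $\pi^0_\kappa$ of $[q]$ that maps $Z_\kappa$ to an initial segment. Put $\pi_\kappa(\omega,s)=(\pi^0_\kappa(\omega),s+\kappa)$. The permutations of distinct roles disagree at every point.

*The matrix.* Take a system over $\Omega$. By duplicating its elements, assume $|\mathcal V|\ge1/\delta$. There is a row $(u,r)$ for each $u\in\mathcal U$ and each level $r$ of $W$. For each $v\in\mathcal V$ there is a block of consecutive columns $(v,j)$, $j\in C$. The default entry in a column is its position $1,2,\dots$. On block $v$, row $(u,r)$ keeps the default entries except in two cases.

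- If $u\in N_{\pi_\kappa}(v)$ for two or more roles $\kappa$, all its entries in the block are 0.
- If this holds for exactly one role, and that role has risk at most $r$, the row *plays* the role. The removal of $j$ sets the entry in column $(v,j)$ to 0. An inversion rearranges the default entries of the block into the relative order of its vector. The neutral role changes nothing.

For (a), replicate the rows in proportion to the law of $r$, and the columns in proportion to the law of $j$. Along the consecutive copies of a column, a zero stays zero and a positive entry increases slightly.

For (b), let $\pi^j$ be a permutation of $\Omega$ that maps the points with $j\notin X$ onto $I_{1-x_j}$. Draw $v$ uniformly, draw $(r,j)$ from $W$, and draw $u$ from $\mu_{v,\pi^j}$. The weight of the entry in row $(u,r)$ and column $(v,j)$ is the probability of this outcome.

*The Yes case.* Keep row $(u,r)$ if $u$ is labeled and $\ell(u)\notin I_r$. Keep column $(v,j)$ if $v$ is labeled and $j\in X(\ell(v))$.

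Consider a kept row and a labeled block. At most one role $\kappa$ has $u\in N_{\pi_\kappa}(v)$, because this implies $\ell(u)=\pi_\kappa(\ell(v))$. If the row plays $\kappa$, then $\pi_\kappa(Z_\kappa\times\mathbb Z_K)\subseteq I_r$, and so $\ell(v)\notin Z_\kappa\times\mathbb Z_K$. The row is therefore positive and increasing on the kept columns of the block. Positive entries increase from block to block, so the submatrix is order preserving.

In (a) we keep at least a $(1-\delta)\,\mathbb E(1-r)$ fraction of the rows and a $(1-\delta)\,\mathbb E\,x_j$ fraction of the columns. The cost is at most $\operatorname{val}+2\delta$. In (b), a sampled entry with $v$ labeled survives exactly when $\pi^j(\ell(v))\notin I_r\cup I_{1-x_j}$. These two sets are nested, so the cost is at most $\operatorname{val}_w+\delta$.

*The No case.* Consider any order-preserving submatrix, under any permutation of its columns. Let $S_r$ be the set of $u$ for which some copy of row $(u,r)$ is kept. Let $Y_v$ be the set of $j$ for which some copy of column $(v,j)$ is kept.

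A kept column with a zero in a kept row must come first in the common order. Thus at most one block contains such a column. Call that block *exceptional*.

We claim that if $v$ is not exceptional and $S_r$ surrounds $v$, then $Y_v$ is an $r$-chain. We may assume $Y_v\ne\emptyset$, so that no kept row is zero on the whole block. Every role of risk at most $r$ is then played on this block by some kept row. The removals show that $x_j>r$ for all $j\in Y_v$. The neutral role shows that the common order on $Y_v$ is the natural one. The inversions then show that $d(j,l)>r$ for all $j<l$ in $Y_v$. This proves the claim.

In (a), let $t$ be the largest level with $|S_t|\ge\delta|\mathcal U|$. If there is none, at most a $\delta$ fraction of the rows is kept. Otherwise at most a $\Pr[r\le t]+\delta$ fraction of the rows is kept, and $Y_v$ is a $t$-chain for all but a $2\delta$ fraction of the blocks. In both cases the kept density is at most $1-\operatorname{rnd}+3\delta$.

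In (b), let $t_\Gamma$ be the largest level $t$ with $\mu_\Gamma(S_t)\ge\delta$, or $-1$ if there is none. Given $\Gamma$, $r$, and $j$, the sampled $u$ has law $\mu_\Gamma$. So the surviving entries with $r>t_\Gamma$ have total weight at most $\delta$.

Let $\Lambda$ be the number of levels. Outside a $(\Lambda+1)\delta$ fraction of the blocks, either $t_\Gamma=-1$ or $Y_v$ is a $t_\Gamma$-chain. In each such block, the surviving entries with $r\le t_\Gamma$ have conditional weight at most $1-\operatorname{rnd}$. The total kept weight is thus at most $1-\operatorname{rnd}+(\Lambda+2)\delta$. Taking $\delta$ small completes the proof. ∎

Applying Lemma 5.2 to profiles and weightings that nearly attain the suprema of Section 2.2 gives the counterpart of Theorem 4.2.

**THEOREM 5.3.** *Let $\varepsilon>0$.*

(a) *Under the UGC, approximating weighted MinOPSM within $\alpha_w-\varepsilon$ is NP-hard.*

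(b) *Under SSEH, approximating MinOPSM within $\alpha-\varepsilon$ is NP-hard.*

(c) *Under SSEH, whenever $v+\varepsilon<F(v)-\varepsilon$, it is NP-hard to distinguish MinOPSM instances with $\operatorname{opt}\le v+\varepsilon$ from those with $\operatorname{opt}\ge F(v)-\varepsilon$.*

Theorems 4.2(c) and 5.3(c), together with Proposition 2.5, give the result for the maximization problem.

**COROLLARY 5.4.** *For every fixed $s>1/4$ there are $\gamma>0$ and a polynomial-time algorithm that finds an order-preserving submatrix of density at least $\gamma$ whenever one of density at least $s$ exists. Under SSEH, for all fixed $0<\gamma<s<1/4$, it is NP-hard to distinguish optimum density at least $s$ from optimum density at most $\gamma$.*

## 6. CONCLUSIONS

Threshold rounding of the rows, followed by an exact choice of the columns, comes arbitrarily close to the best possible ratio. This holds for weighted MinOPSM under the UGC, and for MinOPSM under SSEH.

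Several questions remain. We have characterized $\alpha$ and $\alpha_w$ and shown that they are computable, but we have not evaluated them. In particular, we do not know whether $\alpha=3/2$. The value of $k$ obtained from Theorem 3.2 grows very rapidly with $1/\varepsilon$, so a better bound on the piece size would be useful. Finally, our results concern strictly increasing rows. In the nondecreasing variant discussed by Hochbaum and Levin [2013], one row does not determine the column order, and our analysis does not cover it.
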